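# Information Rents in Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a principal-agent bandit game, a principal who does not know her mean rewards pays an agent to pull arms. Against a greedy agent, she can learn at the usual $\sqrt T$ rate. We study the game against a patient and strategic agent, who has a private type and arbitrary beliefs, and we measure regret against the optimal screening contract. For finitely many types and almost every prior, we determine the minimax regret up to logarithmic factors, in multi-armed games and in linear games with stochastic contexts. If incentives are capped at $B\le\infty$ per round, exactly four rates occur: constant, $\sqrt T$, $\sqrt T+T^{2/3}B^{-1/3}$ and $T^{2/3}$. A geometric condition on the static screening problem decides between them. In particular, with bounded incentives and a wide enough range of mean rewards, two possible types already force the rate $T^{2/3}$.

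## 1 Introduction

A regulator who subsidizes farming practices, or an insurer who rewards treatments, faces two unknowns. She does not know which actions benefit her, and she does not know what they cost the agent who takes them. Bandit theory treats the first unknown and the theory of screening treats the second. In practice the two come together, and the agent's actions are her only source of data.

Scheid et al. (2024), following Dogan et al. (2023), model this situation as a repeated game with a greedy agent. They show that the two problems separate. A binary search finds the price of each action, after which any bandit algorithm can be run at almost no extra cost. Their conclusion points out that a long-lived agent defeats this scheme by imitating other preferences, and so collects an *information rent*. They suggest that the principal can then only accept the preferences he displays, and they leave strategic agents as an extension.

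A principal who can commit to a policy can do better. If she knew her rewards, she would offer an optimal menu of contracts, one for each type of agent. We ask how fast this menu can be learned. The difficulty is that the right contract for one type depends on what she would have done with the other types, and hence on arms that the actual agent has no reason to pull.

The paper makes the following contributions.

- We classify games with a strategic agent by their minimax regret (Theorem 1). The lower bounds apply to all policies, with no truthfulness requirement.
- We give an algorithm, `SPA`, which reaches the $\sqrt T$ rate, up to logarithms, whenever the classification allows it (Theorem 2). It uses only nonnegative incentives on one action per round.
- We show that the slow rate is common. With bounded incentives, it occurs for every prior on two or more types once the range of mean rewards is wide enough (Proposition 2). With unbounded incentives, the worst case over $K$-armed games is still of order $K^{1/3}T^{2/3}$ (Proposition 3).

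## 2 Related Work

The model of Scheid et al. (2024) has been extended to learning agents (Liu & Ratliff, 2024) and to adversarial arrivals (Liu et al., 2025). These agents do not plan ahead. Learning against agents who do plan ahead usually relies on their impatience (Amin et al., 2013; Haghtalab et al., 2022; Wu et al., 2025; Zuo, 2026). Our agent does not discount, and his type is drawn only once.

Our benchmark is the classical screening problem (Mussa & Rosen, 1978; Baron & Myerson, 1982). The fact that repetition does not improve its value goes back to Baron & Besanko (1984). Fixing a prior on types while taking the worst case over beliefs is the criterion of Chung & Ely (2007).

The closest results concern auctions. Babaioff et al. (2014) and Devanur & Kakade (2009) prove $T^{2/3}$ lower bounds for pay-per-click auctions that are truthful for every realization of the clicks. Kandasamy et al. (2023) obtain the same exponent for learning VCG prices, which depend on allocations that are not chosen. Our hidden rents are an analogue of their obstruction. Babaioff et al. (2013, 2015) implement payments through rare and large rebates, whose size is studied by Wilkens & Sivan (2012). We borrow this idea, and adapt it to an agent who can stop cooperating at any time. These works take truthfulness or the VCG outcome as a requirement, and they do not classify screening problems by their rate.

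Cells, walls and observability come from the classification of partial monitoring games (Bartók et al., 2014). Here observability must hold separately for each type, and the experiments run for different types must lead to compatible decisions.

## 3 Multi-Armed Games with a Strategic Agent

**Setup.** There are $K\ge2$ arms, identified with the basis vectors $e_1,\dots,e_K$. The principal commits to a randomized policy. At each round $t\le T$, the policy announces incentives $\kappa(t,a)\in[0,B]$ and the agent picks an arm $A_t$. He receives $s_{A_t}+\kappa(t,A_t)$, where $s\in[0,1]^K$ is known only to him. She observes $A_t$ and a reward drawn from $\mathcal N(\theta_{A_t},1)$, and she pays $\kappa(t,A_t)$.

The vector $\theta$ is unknown to her. It lies in a compact convex set $\Theta$ with nonempty interior. The case $B=\infty$ means that she may choose any finite cap, depending on $T$.

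The agent knows her policy and observes past rewards. He holds a *belief*, which is any probability distribution on $\Theta$. A *best response* is a strategy that maximizes his expected total utility under this belief; one exists by backward induction. He is *informed* if his belief is the point mass at the true $\theta$.

**Warm up: no prior on the agent.** Scheid et al. compare the principal with $\mu^\star=\max_a(\theta_a+s_a)-\max_as_a$. Against a strategic agent this benchmark is out of reach, by an amount that can be computed.

**Proposition 1.** *Let $\Theta=[0,1]^K$ and $T\ge K$. Some policy with incentives at most $1$ earns at least $T\mu^\star-T/e-O(\sqrt{KT\log T})$ for every $s$, $\theta$, belief and best response. Every policy earns at most $T\mu^\star-T/e$ against some informed agent.*

The proof, in Appendix D, combines the $1/e$ bound of Bergemann & Schlag (2008), a random profit share as in Peng & Tang (2024), and the decreasing indices of Weber (1992). From now on the principal has a prior, and she competes with the best attainable profit.

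**Optimal menus.** The agent has type $i\in[n]$ with known probability $p_i>0$, in which case $s=s^i$. An *allocation* is a point $x$ of the simplex $\mathcal X$, and its cost to type $i$ is
$$c_i(x)=\max_{x'\in\mathcal X}\langle s^i,x'-x\rangle\in[0,1].$$

**H1.** The functions $c_1,\dots,c_n$ are distinct.

A *contract* $(x,\tau)$ is an allocation together with a transfer. A *menu* is a list $M=(x_i,\tau_i)_{i\le n}$ of contracts, and the *rent* of type $i$ is $\rho_i(M)=\tau_i-c_i(x_i)$. The menu is *feasible* if
$$\rho_i(M)\ge\max\{0,\ \tau_j-c_i(x_j)\}\qquad\text{for all }i,j.$$
Feasible menus form a polyhedron $\mathcal M$. Define
$$\Pi_i(M,\theta)=\langle\theta,x_i\rangle-\tau_i,\qquad \Pi=\sum_ip_i\Pi_i,\qquad V(\theta)=\max_{M\in\mathcal M}\Pi(M,\theta).$$

Given a policy and $\theta$, a strategy of the agent *generates* the contract $\frac1T\mathbb E\sum_t(A_t,\kappa(t,A_t))$. If this contract is $(x,\tau)$, the strategy gives type $i$ the amount $T(\tau-c_i(x))$ on top of what his favorite action yields without incentives.

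**Lemma 1.** *Suppose that all types hold the same belief and best respond. Then the contracts they generate, averaged over this belief, form a feasible menu.*

*Proof.* Each type can copy the strategy of any other type, or always take his favorite action. ∎

Thus even a principal who knows $\theta$ earns at most $TV(\theta)$ against an informed agent. Appendix B.3 shows that she can then earn $TV(\theta)-O(1)$. We define the regret of a policy as
$$\mathfrak R(T)=\sup\Big\{TV(\theta)-\sum_ip_i\,\mathbb E_{\theta,\sigma_i}\sum_{t=1}^T\big(\langle\theta,A_t\rangle-\kappa(t,A_t)\big)\Big\}.$$
The supremum is over $\theta\in\Theta$, over one belief for each type, and over best responses $\sigma_i$ to these beliefs. The minimax regret $\mathfrak R^\star_B(T)$ is the infimum over policies with cap $B$. It is nonnegative by Lemma 1. For $n=1$, we have $V=\mu^\star$.

**Cells and walls.** The function $V$ is convex and piecewise affine on the whole space. Its full-dimensional pieces are called *cells*. To each cell we attach a vertex of $\mathcal M$ that is optimal on it; for almost every prior this vertex is unique. We write $M(\theta)$ for the menu of a cell containing $\theta$.

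A *wall* is an intersection of two cells that has codimension one. If their menus are $M$ and $M'$, the wall has normal vector
$$g=\sum_ip_i(x_i-x_i')\neq0.$$
Let $L(x)$ be the span of the arms in the support of $x$.

**Definition.** Type $i$ *sees* the wall if $g\in L\big(\tfrac12(x_i+x_i')\big)$. The wall *hides an allocation* if some type with $x_i\ne x_i'$ does not see it. It *hides a rent* if some type with $x_i=x_i'$ and $\tau_i\neq\tau_i'$ does not see it.

In words, a type sees a wall when the arms he pulls on its two sides reveal on which side $\theta$ lies.

**H2.** Every wall that meets $\Theta$ meets its interior.

This fails for only finitely many dilations of $\Theta$ about an interior point. Below, the constants in $O$, $\lesssim$ and $\asymp$ depend on the game, but not on $T$ or $B$.

**Theorem 1.** *Fix types satisfying H1. For Lebesgue-almost every prior, every $\Theta$ satisfying H2, all large $T$ and all $B\in[4,\infty]$, the minimax regret is as follows.*

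| | Walls that meet $\Theta$ | $\mathfrak R_B^\star(T)$ |
|---|---|---|
| (i) | There are none. | $O(1)$ |
| (ii) | There are some, and they hide nothing. | $\asymp\sqrt T$, up to a factor $\sqrt{\log T}$ |
| (iii) | One hides a rent, and none hides an allocation. | $\asymp\sqrt T+T^{2/3}B^{-1/3}$, up to a factor $\log T$ |
| (iv) | One hides an allocation. | $\asymp T^{2/3}$ |

The theorem follows from Theorems 2 and 3 below, which also cover contextual games.

**Examples.** With a single type, $g=x_1-x_1'$ and nothing is hidden. This explains why the $\sqrt T$ rate survives when the agent has no private information.

Next take two arms and two equally likely types, $s^1=0$ and $s^2=e_2$. For $\theta_1>\theta_2$, the principal either pays nothing or pays $1$ for arm $1$, and she switches at the wall $\theta_1-\theta_2=2$. Type $1$ pulls arm $1$ on both sides, yet his transfer depends on $\theta_2$. This wall hides a rent.

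Finally add a third arm and a third equally likely type $s^3=e_3$. Near $(3/2,0,0)$, the same two options are separated by the wall $2\theta_1-\theta_2-\theta_3=3$. Whether type $2$ should pull arm $1$ or arm $2$ now depends on $\theta_3$. This wall hides an allocation.

## 4 Contextual Games with a Strategic Agent

At each round both players now observe an action set $\mathcal A_t$, drawn independently from a known distribution with finite support. Each possible set is a finite subset of the unit ball of $\mathbb R^d$ with at least two elements, and together these sets span $\mathbb R^d$. Action $a$ gives the principal a reward drawn from $\mathcal N(\langle\theta,a\rangle,1)$, and it gives type $i$ the reward $\langle s^i,a\rangle$. We assume that the minimal incentives
$$\pi_i^\star(t,a)=\max_{a'\in\mathcal A_t}\langle s^i,a'-a\rangle$$
are at most $1$.

A *rule* picks a random action from each action set. Let $\mathcal X$ be the polytope of mean actions of rules. Among the rules with mean $x$, fix one of maximal support, which exists by averaging. Let $L(x)$ be the span of the actions it uses. All other definitions of Section 3 are unchanged. The multi-armed game is the case $\mathcal A_t=\{e_1,\dots,e_K\}$.

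**Theorem 2.** *Assume H1. For every prior and every $B\in[4,\infty]$, we have $\mathfrak R_B^\star(T)\lesssim T^{2/3}$. Moreover:*

1. *If no wall meets $\Theta$, then $\mathfrak R_B^\star(T)\lesssim1$.*
2. *If no wall meeting $\Theta$ hides anything, then $\mathfrak R_B^\star(T)\lesssim\sqrt{T\log T}$.*
3. *If no wall meeting $\Theta$ hides an allocation, then $\mathfrak R_B^\star(T)\lesssim(\sqrt T+T^{2/3}B^{-1/3})\log T$.*

The proof is in Appendix B. The general bound and part 1 follow from exploring and then committing. Parts 2 and 3 use the Screening Principal-Agent algorithm (`SPA`), which we now describe.

**Reports and offers.** One action of each set is marked. For $n$ rounds the principal offers nothing. The *report* $i$ is the first of these rounds in which the agent takes the marked action, with $i=n$ if he never does.

In each later round she recommends an action $a_t$ and offers an incentive on that action only. After the first refusal, she never pays again. She makes two kinds of offers.

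- To *execute* a menu $M$, she draws $a_t$ from the rule for $x_i$ and offers $\pi_i^\star(t,a_t)+\rho_i(M)+1/T$.
- To *explore*, she draws $a_t$ uniformly from $\mathcal A_t$ and offers $\pi_i^\star(t,a_t)+1/T$.

Lemma 2 in Appendix A provides a menu $M^\circ$ under which each type strictly prefers his own contract. Executing it with a small probability $\eta$ makes honest reporting strictly optimal.

**Consistency across reports.** Suppose that the principal ran an unrelated bandit algorithm for each report. Near a wall, these algorithms would select the two menus with different probabilities, and a false report could gain order $T$. All reports must therefore behave as if they shared one estimate of $\theta$.

Computing that estimate would be too expensive. Instead, `SPA` estimates only the directions that matter for the reported type, and it adds noise so that the errors have a prescribed distribution. It also perturbs the estimate, as in Kalai & Vempala (2005), so that the menus on both sides of each nearby wall are used.

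Call a wall *relevant* if the contract of type $i$ changes across it. Let
$$r_\ell=4^{1-\ell}r_1,\qquad \nu_\ell^2=\frac{r_\ell^2}{C_0\log T},\qquad m_\ell=\lceil C_116^\ell\log T\rceil .$$
The constants $r_1,C_0,C_1$ and the probability $\eta$ are fixed in Appendix B.

**Algorithm 1: `SPA`**

1. Read the report $i$.
2. In phase $0$, explore for $m_0$ rounds. Compute $\tilde\theta_1\sim\mathcal N(\theta,\nu_1^2I)$ and set $P_1=I$.
3. In each phase $\ell=1,2,\dots$, do the following.
   - In each of $m_\ell$ rounds, execute $M^\circ$ with probability $\eta$. Otherwise draw $Z,Z'$ independently and uniformly from the unit ball, and execute $\frac12\big(M(\tilde\theta_\ell+3r_\ell Z)+M(\tilde\theta_\ell+3r_\ell Z')\big)$. We call this a round *at scale $\ell$*.
   - Let $D_\ell$ be the open ball with center $\tilde\theta_\ell$ and radius $2r_\ell$. Let $P_{\ell+1}$ be the orthogonal projector onto the span of the normals of the relevant walls that meet both $\Theta$ and $D_\ell$.
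   - From the rewards of this phase, compute $y\sim\mathcal N(P_{\ell+1}\theta,\nu_{\ell+1}^2P_{\ell+1})$. Set $\tilde\theta_{\ell+1}=y+(I-P_{\ell+1})\tilde\theta_\ell$.

**Paying hidden rents.** In part 3, the principal can compute the allocation cheaply but not the rent. She therefore measures the rent in rare audits and pays it as a large prize. An audit must come after the work it rewards, since otherwise a liar could wait for it and leave when it does not come. There must also be time left to conduct it, so the menus become coarser near the horizon.

Assume $12\le B\le\sqrt T$ and let $\Lambda=(BT)^{2/3}$. Write $\bar M_\ell(y)=\mathbb E\,M(y+3r_\ell Z)$. The *audit version* of `SPA` differs from Algorithm 1 in three ways.

- A wall is relevant if the *allocation* of type $i$ changes across it. Rents are left out of the offers, except that of $M^\circ$.
- The $T'$ rounds after phase $0$ are cut into blocks of lengths $T_k=\lfloor2^{-k}T'\rfloor$, $k\ge1$. Let $\ell_k\ge0$ be the largest $\ell$ with $m_0+\dots+m_{\ell-1}\le\min\{\Lambda,T_{k+1}/2\}$. Block $k$ is *active* if $\ell_k\ge1$. Block $1$ runs phases $1,\dots,\ell_1-1$ and then stays at scale $\ell_1$. An active block $k\ge2$ is played at scale $\ell_k$, with the stored $\tilde\theta_{\ell_k}$. In all remaining rounds the principal explores.
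- After an active block $k$, an audit takes place with probability $12/B$. It replaces the first $m_0+\dots+m_{\ell_k-1}$ rounds of block $k+1$ by exploration, which yields fresh estimates $y_\ell\sim\mathcal N(\theta,\nu_\ell^2I)$ for $\ell\le\ell_k$. Set $\hat\theta_\ell=P_\ell\tilde\theta_\ell+(I-P_\ell)y_\ell$, and let $\ell(t)$ be the scale of round $t$. The prize
$$\frac B{12}\,(1-\eta)\sum_{t\in\text{block }k}\rho_i\big(\bar M_{\ell(t)}(\hat\theta_{\ell(t)})\big)$$
is spread equally over the remaining offers of block $k+1$.

## 5 Lower Bounds

The next theorem holds in the contextual game and completes the proof of Theorem 1.

**Theorem 3.** *Assume H1 and let $T$ be large. For almost every prior, the following statements hold for each wall that meets the interior of $\Theta$.*

1. *For every $B$, $\mathfrak R_B^\star(T)\gtrsim\sqrt T$.*
2. *If the wall hides a rent, then $\mathfrak R_B^\star(T)\gtrsim T^{2/3}B^{-1/3}$ for every $B\ge1$. This remains true if the agent is known to be informed.*
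3. *If the wall hides an allocation, then $\mathfrak R_\infty^\star(T)\gtrsim T^{2/3}$.*

The proofs do not rely on mistaken beliefs. Each type is either informed or uncertain between two parameters, one of which is the true one. In the multi-armed game, the obstruction of part 2 is always present for some $\theta$.

**Proposition 2.** *Consider a multi-armed game with $n\ge2$ types satisfying H1 and any prior. There is $R$ such that, if $\Theta\supseteq[-R,R]^K$, then $\mathfrak R^\star_B(T)\gtrsim T^{2/3}B^{-1/3}$ for every $B\ge1$, even against an informed agent. In particular, $\mathfrak R^\star_B(T)\asymp T^{2/3}$ for each fixed finite $B\ge4$.*

We can also identify the worst-case dependence on the number of arms.

**Proposition 3.** *Let $\Theta=[-2,2]^K$ and $T\ge K\ge3$. Every game satisfying H1 has*
$$\mathfrak R_4^\star(T)\le C(K\log K)^{1/3}T^{2/3}+C',$$
*where $C$ is universal and $C'$ depends only on the types. Some game with three types has $\mathfrak R^\star_\infty(T)\ge\frac1{64}(K-2)^{1/3}T^{2/3}$.*

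The lower bounds are proved in Appendix C.

## 6 Conclusion and Possible Extensions

Against a strategic agent, learning and incentive design no longer separate in general. With bounded incentives, the $\sqrt T$ rate survives when each type's own actions reveal his contract. With unbounded incentives, it is enough that they reveal his allocation. Otherwise the rate is $T^{2/3}$.

**Other priors.** Theorem 1 leaves out a null set of finite priors, for which only the upper bounds and Proposition 2 are established. It also leaves out continuous priors, for which the optimal menu can vary smoothly and other exponents may appear.

**Other environments.** We use Gaussian noise to give different experiments the same error distribution, and we use stochastic contexts to define a fixed screening problem. Unknown noise distributions and adversarial contexts remain open.

## A Technical Lemmas on Menus

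Unless stated otherwise, the appendices treat the contextual game. We write $\bar x(M)=\sum_ip_ix_i$.

**Lemma 2.**

(a) *Every feasible menu is a convex combination of vertices of $\mathcal M$, plus a common nonnegative increase of all transfers. At a vertex, all transfers and rents lie in $[0,1]$.*

(b) *There are $\gamma>0$ and a menu $M^\circ$ with transfers at most $2$ such that $\rho_j(M^\circ)\ge\gamma$ and $\rho_j(M^\circ)\ge\gamma+\tau_i^\circ-c_j(x_i^\circ)$ for all $j$ and all $i\ne j$.*

(c) *For all $y$ and $\theta$, $\Pi(M(y),\theta)\ge V(\theta)-2\max_{x\in\mathcal X}|\langle y-\theta,x\rangle|$.*

*Proof.* (a) Feasibility gives $\tau_i\ge0$ and $|\tau_i-\tau_j|\le1$. Hence a common increase of the transfers is the only recession direction. At a vertex some rent $\rho_i$ vanishes, since otherwise the transfers could be shifted both ways. Then $\tau_j\le c_i(x_j)\le1$ for all $j$.

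(b) Let $x_0$ lie in the relative interior of $\mathcal X$, and let $w_i$ be the projection of $s^i$ onto the span of $\mathcal X-\mathcal X$. The $w_i$ are distinct by H1. For small $\lambda>0$, set $x_i^\circ=x_0+\lambda w_i$ and $\tau_i^\circ=2-\lambda\|w_i\|^2/2$. All rents are positive, and type $j$ loses $\lambda\|w_i-w_j\|^2/2$ by taking contract $i$.

(c) The menu $M(y)$ is optimal at $y$. Replacing $y$ by $\theta$ changes the profit of any menu by at most $\max_x|\langle y-\theta,x\rangle|$. ∎

**Lemma 3.** *For almost every prior, each cell has a unique optimal vertex and the following holds. If the wall between $M$ and $M'$ hides a rent or an allocation, then the optimal menus at each point of its relative interior form the segment $[M,M']$.*

*Proof.* For distinct vertices $M,M',M''$, define linear maps $G,G':\mathbb R^n\to\mathbb R^{d+1}$ by
$$Gq=\sum_iq_i(M_i-M_i'),\qquad G'q=\sum_iq_i(M_i''-M_i'),$$
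where $M_i=(x_i,\tau_i)$. Exclude the priors with $Gp=0$. Also exclude those with $Gp\wedge G'p=0$, unless $Gq\wedge G'q$ vanishes identically. This removes finitely many zero sets of nonzero homogeneous polynomials, hence a null set. The first exclusion gives uniqueness.

Suppose that a third vertex $M''$ is optimal at a relative interior point of the wall. Since $V$ is affine on the wall, $M''$ is optimal on all of it. Then $Gp$ and $G'p$ define affine functions that vanish on the same hyperplane, so they are parallel. It follows that $Gq\wedge G'q=0$ for all $q$.

Assume that $G$ has rank at least $2$. If $Gq$ and $Gq'$ are independent, write $G'q=\lambda Gq$ and $G'q'=\lambda'Gq'$. Considering $q+q'$ gives $\lambda=\lambda'$. For fixed $q$ such $q'$ are dense, so $G'=\lambda G$. This makes three vertices collinear, which is impossible.

So $G$ has rank one, and each $M_i-M_i'$ is a multiple of $Gp$. If this multiple is nonzero, $g$ is a multiple of $x_i-x_i'$. That vector lies in $L(\frac12(x_i+x_i'))$, as one sees by averaging the rules for $x_i$ and $x_i'$. Hence the wall hides nothing. ∎

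## B Proof of the Upper Bounds

We may assume that $T$ is large. In part 3 of Theorem 2 we may assume $12\le B\le\sqrt T$. Indeed, smaller caps are covered by the $T^{2/3}$ bound, and a larger cap can be replaced by $\sqrt T$.

Ordinary offers are at most $4$. A prize is at most $BT_k/12$, and it is spread over at least $T_{k+1}/2\ge T_k/6$ rounds. So offers in the audit version are at most $4+B/2\le B$.

### B.1 The local estimates

Fix $\theta\in\Theta$ and a report $i$, and consider the run in which the agent obeys every recommendation. Choose $r_1\le1$ so that every wall within distance $3r_1$ of $\Theta$ meets $\Theta$. Choose $C_0$ so that a $\mathcal N(0,\nu_\ell^2I)$ vector has norm less than $r_\ell$ with probability at least $1-T^{-2}$.

For each wall that defines $P_{\ell+1}$, take the actions used by the rule for $\frac12(x_i+x_i')$. Since type $i$ sees these walls, the span of these actions contains the range of $P_{\ell+1}$. The phase *succeeds* if each of these actions is played at least $C_2\nu_{\ell+1}^{-2}$ times.

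There are finitely many such sets of actions. So for a large constant $C_2$, least squares on a successful phase gives an unbiased Gaussian estimate of $P_{\ell+1}\theta$ with covariance at most $\nu_{\ell+1}^2P_{\ell+1}$. Adding independent Gaussian noise makes the covariance exact. If the phase fails, we reset $P_{\ell+1}=0$. Phase $0$ and the audits are treated in the same way, using all actions. A failed phase $0$ sets $P_1=0$ and $\tilde\theta_1=0$, and a failed audit pays no prize.

Success does not depend on the rewards of the phase. For the analysis, complete the estimation error by a Gaussian vector in $\ker P_\ell$, built from randomness that the game never uses. This defines a vector $\zeta_\ell$ such that
$$\zeta_\ell\sim\mathcal N(0,\nu_\ell^2I),\qquad P_\ell\tilde\theta_\ell=P_\ell(\theta+\zeta_\ell).$$
The distribution of $\zeta_\ell$ does not depend on the report.

Let $f(y)$ be the contract of type $i$ in $M(y)$; in the audit version, let it be his allocation only. Put $\bar f_\ell(y)=\mathbb Ef(y+3r_\ell Z)$.

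**Lemma 4.** *If $C_1$ is large enough, then with probability at least $1-1/T$, the equality $\bar f_\ell(\tilde\theta_\ell)=\bar f_\ell(\theta+\zeta_\ell)$ holds at every scale $\ell$.*

*Proof.* We first record an invariance property. Let $D$ be an open ball, and let $w$ be orthogonal to the normals of all relevant walls that meet $D$. Then
$$f(y+w)=f(y)\quad\text{for almost every $y$ such that }y,\,y+w\in D.\tag{1}$$
Indeed, for almost every $y$, the segment $[y,y+w]$ has its endpoints inside cells, avoids all faces of codimension two, and avoids all walls parallel to $w$. The walls it crosses are therefore not relevant.

Now suppose that all phases so far have succeeded and that $\|\zeta_\ell\|<r_\ell$ at each scale so far. Put $\theta_\ell=\tilde\theta_\ell-P_\ell\zeta_\ell$, so that $\theta_1=\theta$ and $P_\ell\theta_\ell=P_\ell\theta$. We show by induction that the balls $D_\ell$ are nested and that
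$$f(\theta_{\ell+1}+z)=f(\theta+z)\quad\text{for almost every }\|z\|\le r_\ell.\tag{2}$$

Assume that $D_\ell\subseteq\dots\subseteq D_1$. The ball $D_1$ lies within distance $3r_1$ of $\theta$, so every wall that meets $D_\ell$ also meets $\Theta$. Hence (1) applies on $D_\ell$ to every $w\in\ker P_{\ell+1}$. Nestedness also gives $P_{\ell+1}P_\ell=P_{\ell+1}$, so
$$\theta_{\ell+1}=\tilde\theta_\ell+P_{\ell+1}(\theta-\tilde\theta_\ell)=\tilde\theta_\ell+P_{\ell+1}(\theta_\ell-\tilde\theta_\ell).$$
Thus $\theta_\ell$ and $\theta_{\ell+1}$ are both at distance less than $r_\ell$ from $\tilde\theta_\ell$, and they differ by an element of $\ker P_{\ell+1}$. By (1), $f(\theta_{\ell+1}+z)=f(\theta_\ell+z)$ for almost every $\|z\|\le r_\ell$. With the induction hypothesis, this gives (2). Moreover,
$$\|\tilde\theta_{\ell+1}-\tilde\theta_\ell\|+2r_{\ell+1}\le r_\ell+3r_{\ell+1}\le2r_\ell,$$
so $D_{\ell+1}\subseteq D_\ell$. This completes the induction.

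Since $4r_{\ell+1}=r_\ell$, applying (1) and then (2) gives, for almost every $\|z\|\le3r_{\ell+1}$,
$$f(\tilde\theta_{\ell+1}+z)=f(\theta_{\ell+1}+\zeta_{\ell+1}+z)=f(\theta+\zeta_{\ell+1}+z).$$
Averaging over $z$ gives the claimed equality. At scale $1$ it is immediate.

It remains to bound the probability of a first failure. Suppose that a relevant wall meets $D_\ell$ at a point $y$. Each adjacent cell is convex, contains $y$, and contains a fixed ball at bounded distance from $y$. It therefore fills a constant fraction of the ball of radius $r_\ell$ around $y$. That ball lies inside the ball of radius $3r_\ell$ around $\tilde\theta_\ell$.

So for $\eta\le1/2$, each round executes the midpoint of the two adjacent menus with probability bounded below. Each required action is then also played with probability bounded below. By Chernoff's bound, the phase fails with probability at most $T^{-2}$ when $C_1$ is large. The same holds for each stretch of exploration. A union bound over the $O(\log T)$ scales finishes the proof. ∎

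### B.2 Proof of Theorem 2, parts 2 and 3

Let $\mathcal E=\log T$ for Algorithm 1, and let $\mathcal E=(1+\Lambda/B)\log T$ for the audit version. Let $J$ be the deterministic set of rounds that have a scale. Only $O(\log T)$ rounds lie outside $J$, and audits replace $O(\mathcal E)$ rounds in expectation. For $t\in J$, define the random menu
$$Q_t=(1-\eta)\bar M_{\ell(t)}(\theta+\zeta_{\ell(t)})+\eta M^\circ.$$
Its distribution does not depend on the report. By convexity of $\mathcal M$ and Lemma 2(b),
$$\max\{0,\ \tau_i(Q_t)-c_j(x_i(Q_t))\}\le\rho_j(Q_t)-\eta\gamma\qquad\text{for }i\ne j.\tag{3}$$

**Step 1: accounting.** Fix $\theta$, a true type $j$ and a report $i$. Let $(\mathcal H_t)$ be the filtration of the obedient run, including the random draws of both players. In the audit version, define the *credit*
$$b_t=(1-\eta)\,\mathbb E\big[\rho_i\big(\bar M_{\ell(t)}(\theta+\zeta_{\ell(t)})\big)\,\big|\,\mathcal H_{t-1}\big]\ge0.$$
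For Algorithm 1, set $b_t=0$.

Given the history at the end of a block, the estimate $\hat\theta_\ell$ of a successful audit has the same conditional distribution as $\theta+\zeta_\ell$. Indeed, they have the same image under $P_\ell$, and in $\ker P_\ell$ each has a fresh Gaussian error. So the conditional expectation of the prize is the sum of the block's credits, multiplied by the probability that an audit succeeds. This probability is at least $1-1/T$.

For $t\in J$, let $Y_t$ be the scheduled offer, without prizes, plus $b_t$, minus $\pi_j^\star(t,a_t)$. If an audit replaces round $t$, we define $Y_t$ using the draw that would have been made. By the definition of the offers and Lemma 4,
$$\mathbb E[Y_t\mid\mathcal H_{t-1}]=\mathbb E\big[\tau_i(Q_t)-c_j(x_i(Q_t))\mid\mathcal H_{t-1}\big]+\delta_t,\qquad\mathbb E|\delta_t|=O(1/T).\tag{4}$$

**Step 2: incentives.** Suppose that $i\ne j$, and let $S$ be the round of the agent's first refusal, with $S=\infty$ if there is none. Then $\{S\ge t\}\in\mathcal H_{t-1}$. From round $S$ on he gains nothing over his favorite action, and $Y_t\ge-1$ for all $t$.

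He receives a prize only for blocks he has completed. Credits are nonnegative, so his expected prizes are at most $\mathbb E\sum_{t\in J}\mathbf 1\{S\ge t\}b_t$. His expected total rent after the report is therefore at most
$$\sum_{t\in J}\mathbb E[\mathbf 1\{S\ge t\}Y_t]+O(\mathcal E)\le\sum_{t\in J}\mathbb E\rho_j(Q_t)-\eta\gamma|J|+O(\mathcal E),$$
where we used (4) and then (3). If he reports $j$ and obeys, (4) shows that he gets at least $\sum_{t\in J}\mathbb E\rho_j(Q_t)-O(\mathcal E)$.

Take $\eta=C_3\mathcal E/T$ with $C_3$ large; then $\eta\le1/2$ for large $T$. For every $\theta\in\Theta$, the true report followed by obedience now beats every continuation after a false report by more than $n$.

At the first round where a strategy rules out the true report, the agent could instead complete that report at a cost of at most $n$. So under any belief, every best response reports truthfully almost surely. After a true report, obeying gives a strictly positive rent in every round, whereas refusing gives at most zero from then on. So every best response obeys almost surely.

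The distributions of the history under different parameters are mutually absolutely continuous. Both conclusions therefore also hold under the true $\theta$.

**Step 3: regret.** By Lemma 4 and Step 1, the expected total action and total transfer of type $i$ are within $O(\mathcal E)$ of the $i$-th entry of $\sum_{t\in J}\mathbb EQ_t$. Since $\mathbb E\|\zeta_\ell\|\lesssim r_\ell$, Lemma 2(c) gives
$$\mathfrak R(T)\lesssim\sum_{t\in J}r_{\ell(t)}+\eta T+\mathcal E.$$

For Algorithm 1, phase $\ell$ contributes $O(4^\ell\log T)$ to the sum, and the last phase satisfies $16^\ell\log T\lesssim T$. The sum is therefore $O(\sqrt{T\log T})$, which proves part 2.

In the audit version, maximality of $\ell_k$ gives $r_{\ell_k}\lesssim\sqrt{\log T/\min\{\Lambda,T_k\}}$ for each active block. Hence
$$\mathfrak R(T)\lesssim\sqrt{T\log T}+T\sqrt{\log T/\Lambda}+(\Lambda/B)\log T.$$
Both $T/\sqrt\Lambda$ and $\Lambda/B$ equal $T^{2/3}B^{-1/3}$, which proves part 3. ∎

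### B.3 The remaining upper bounds

Given a vertex $M$ and $T'$ rounds after the report, execute $M^\circ$ with probability $\eta=(n+3)/(\gamma T')$ and $M$ otherwise. Step 2 applies with the constant menu $Q=(1-\eta)M+\eta M^\circ$. A false report yields at most $T'(\rho_j(Q)-\eta\gamma)+2$, and the true report yields at least $T'\rho_j(Q)$. So the agent reports truthfully and obeys, and the principal earns $T'\Pi(M,\theta)-O(1)$. If no wall meets $\Theta$, then $\Theta$ lies in one cell, and part 1 follows.

In general, the principal first recommends uniformly random actions for $m$ rounds, with incentive $2$, and stops paying after any refusal. Every type obeys, because each of these rounds gives him a rent of at least $1$ and he can always refuse later. She then computes a least-squares estimate $\hat\theta$, projects it onto $\Theta$, and implements $M(\hat\theta)$ as above. Since $\mathbb E\|\hat\theta-\theta\|\lesssim m^{-1/2}$, Lemma 2(c) bounds the regret by $O(m+T/\sqrt m)$. Taking $m=\lceil T^{2/3}\rceil$ completes the proof of Theorem 2.

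For Proposition 3, she instead samples each arm $m'=\lceil(T/K)^{2/3}\log^{1/3}(2K)\rceil$ times. Each such round costs at most $6$, and $\mathbb E\|\hat\theta-\theta\|_\infty\le\sqrt{2\log(2K)/m'}$. The regret is at most $6Km'+2T\sqrt{2\log(2K)/m'}+C'$, which is the stated bound. ∎

## C Proof of the Lower Bounds

### C.1 Technical lemmas

Fix a policy, an interior point $\theta_0$ of $\Theta$ and a direction $v$. Set $\theta^\pm=\theta_0\pm\varepsilon v$. Let $\mathcal F$ be the set of optimal menus at $\theta_0$, and let $\mathcal F^\pm$ be the set of maximizers of $\pm\langle v,\bar x\rangle$ over $\mathcal F$. Write $\operatorname{gap}(N,\theta)=V(\theta)-\Pi(N,\theta)$.

**Lemma 5.** *For all small $\varepsilon>0$ and all feasible $N$,*
$$\operatorname{dist}(N,\mathcal F)\lesssim\operatorname{gap}(N,\theta_0),\qquad\operatorname{dist}(N,\mathcal F^\pm)\lesssim\operatorname{gap}(N,\theta^\pm)/\varepsilon.$$

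*Proof.* Decompose $N$ as in Lemma 2(a). The gap is affine in $N$ and nonnegative at vertices, and a common increase of the transfers adds its size to the gap. At $\theta_0$, vertices outside $\mathcal F$ have a gap bounded below. At $\theta^\pm$, vertices outside $\mathcal F^\pm$ have a gap of order at least $\varepsilon$. This bounds the weights of those vertices and the size of the increase. ∎

For a fixed strategy, let $\mathbb P^\pm$ be the distribution of the history under $\theta^\pm$. The chain rule for relative entropy (Lattimore & Szepesvári, 2020, Chapter 15) gives
$$\mathrm{KL}(\mathbb P^\pm,\mathbb P^\mp)=2\varepsilon^2\,\mathbb E^\pm\sum_t\langle v,A_t\rangle^2.\tag{5}$$

Say that type $i$ is *blind* if $v\perp L(x_i)$ for some menu in the relative interior of $\mathcal F$.

**Lemma 6.** *If type $i$ is blind, there is an affine function $\psi\ge0$ on $\mathcal X$ with two properties. It vanishes at $x_i(M)$ for every $M\in\mathcal F$. Any strategy that generates the allocation $x$ under $\theta^\pm$ satisfies $\mathrm{KL}(\mathbb P^\pm,\mathbb P^\mp)\lesssim\varepsilon^2T\psi(x)$.*

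*Proof.* Let $x_i$ be the allocation in the definition of blindness. Let $F$ be the face of $\mathcal X$ whose relative interior contains $x_i$. It contains $x_i(M)$ for every $M\in\mathcal F$. Choose a linear function $\phi$ whose set of maximizers over $\mathcal X$ is $F$, and set $\psi=\max_{\mathcal X}\phi-\phi$.

The face $F$ is the weighted Minkowski sum, over the action sets, of the convex hulls of their $\phi$-maximizing actions. The relative interior of a sum is the sum of the relative interiors. So some rule with mean $x_i$ uses all these actions, and they are all orthogonal to $v$.

Any other action loses at least a fixed amount of $\phi$. Such actions are therefore played $O(T\psi(x))$ times in expectation. Now apply (5). ∎

We use two kinds of best responses. Let $N^\pm$ be the menu generated under $\theta^\pm$ by informed types. It is feasible by Lemma 1. Call a type *uninformed* if he gives probability $1/2$ to each of $\theta^\pm$. Let $U^\pm$ be the menu generated under $\theta^\pm$ by uninformed types. By Lemma 1, $\bar U=\frac12(U^++U^-)$ is feasible.

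Below, $\beta>0$ is a small constant, and the implied constants do not depend on it.

**Lemma 7.** *Suppose that type $i$ is blind and that $\rho_i(\mathcal F^+)$ and $\rho_i(\mathcal F^-)$ are disjoint. Then every policy with cap $B\ge1$ has regret $\gtrsim T^{2/3}B^{-1/3}$ against an informed agent.*

*Proof.* Take $\varepsilon=\beta(BT)^{-1/3}$, and suppose that the regret is at most $\beta\varepsilon T$. Then $\operatorname{gap}(N^\pm,\theta^\pm)\le\beta\varepsilon$ and $\operatorname{gap}(N^\pm,\theta_0)=O(\varepsilon)$. By Lemma 5, $N^\pm$ is within $O(\beta)$ of $\mathcal F^\pm$ and within $O(\varepsilon)$ of $\mathcal F$.

Consider the strategy of the informed type $i$ at $\theta^+$. By Lemma 6,
$$\mathrm{KL}(\mathbb P^+,\mathbb P^-)\lesssim\varepsilon^3T=\beta^3/B.$$
For any random variable $h\in[0,B]$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E^+h}-\sqrt{\mathbb E^-h}\big|^2\le B\int\big(\sqrt{d\mathbb P^+}-\sqrt{d\mathbb P^-}\big)^2\le B\,\mathrm{KL}(\mathbb P^+,\mathbb P^-)\lesssim\beta^3.$$
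Apply this to the average transfer and to the average of $\pi^\star_i(t,A_t)$. Both have mean $O(1)$ under $\mathbb P^+$. It follows that the same strategy earns a rent of at least $\rho_i(N^+)-O(\beta)$ under $\theta^-$.

The informed type $i$ at $\theta^-$ could use this strategy, so $\rho_i(N^-)\ge\rho_i(N^+)-O(\beta)$. By symmetry, $|\rho_i(N^+)-\rho_i(N^-)|=O(\beta)$. For small $\beta$, this contradicts the disjointness of the compact sets $\rho_i(\mathcal F^\pm)$. ∎

### C.2 Proof of Theorem 3

Let $M^\pm$ be the menus on the two sides of the wall, with $g=\bar x(M^+)-\bar x(M^-)$. Take $\theta_0$ in the relative interior of the wall and in the interior of $\Theta$.

**Part 1.** Let $v=g$ and $\varepsilon=\beta/\sqrt T$. By (5) and Pinsker's inequality, $\bar x(U^+)-\bar x(U^-)=O(\beta)$. Since $\bar U$ is feasible,
$$\tfrac12\sum_\pm\Pi(U^\pm,\theta^\pm)=\Pi(\bar U,\theta_0)+\tfrac\varepsilon2\langle g,\bar x(U^+)-\bar x(U^-)\rangle\le V(\theta_0)+O(\beta\varepsilon).$$
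On the other hand,
$$\tfrac12\sum_\pm V(\theta^\pm)\ge\tfrac12\sum_\pm\Pi(M^\pm,\theta^\pm)=V(\theta_0)+\tfrac\varepsilon2\|g\|^2.$$
For small $\beta$, the regret is therefore of order at least $\varepsilon T$.

For parts 2 and 3, let $i$ be the type whose rent or allocation is hidden, and put $x^*=\frac12(x_i^++x_i^-)$. Since $g\notin L(x^*)$, there is $v\perp L(x^*)$ with $\langle v,g\rangle>0$. By Lemma 3, $\mathcal F=[M^-,M^+]$. Hence $\mathcal F^\pm=\{M^\pm\}$ and type $i$ is blind.

**Part 2.** Here $\rho_i(M^+)\ne\rho_i(M^-)$, so Lemma 7 applies.

**Part 3.** Write $\Pi_j^\pm=\Pi_j(M^\pm,\theta_0)$ and $W(x)=\langle\theta_0,x\rangle-c_i(x)$. The vector $x_i^+-x_i^-$ is nonzero and lies in $L(x^*)$, so it is not parallel to $g$. Hence $\langle\theta_0,x_i^+-x_i^-\rangle$ is not constant as $\theta_0$ moves along the wall. We can therefore choose $\theta_0$ so that
$$\Pi_i^+\ne\Pi_i^-\qquad\text{and}\qquad W(x_i^+)\ne W(x_i^-).\tag{6}$$
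Take $\varepsilon=\beta T^{-1/3}$ and suppose that $\mathfrak R(T)\le\beta\varepsilon T$. Lemma 5 gives $N^\pm=M^\pm+O(\beta)$.

*Uninformed types yield the same profits as informed ones.* Apply the regret bound when type $j$ is uninformed and all other types are informed. Since $\Pi(N^\pm,\theta^\pm)\le V(\theta^\pm)$, we obtain
$$\Pi_j(U^\pm,\theta^\pm)\ge\Pi_j(N^\pm,\theta^\pm)-\beta\varepsilon/p_j.$$
So each of the $2n$ numbers $\Pi_j(U^\pm,\theta_0)-\Pi_j^\pm$ is at least $-O(\beta)$. Their sum with weights $p_j/2$ equals $-\operatorname{gap}(\bar U,\theta_0)\le0$. It follows that
$$\Pi_j(U^\pm,\theta_0)=\Pi_j^\pm+O(\beta)\qquad\text{for all }j.\tag{7}$$

*The uninformed type $i$ receives the allocation $x^*$.* Apply the regret bound when all types are uninformed. It gives $\operatorname{gap}(\bar U,\theta_0)=O(\varepsilon)$. By Lemma 5,
$$\bar U=\lambda M^++(1-\lambda)M^-+O(\varepsilon)\qquad\text{for some }\lambda\in[0,1].$$
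Comparing with (7) for $j=i$, and using the first part of (6), gives $\lambda=\frac12+O(\beta)$.

We also have $\psi(x_i(U^+))\le2\psi(x_i(\bar U))=O(\varepsilon)$. By Lemma 6, the strategy of the uninformed type $i$ has $\mathrm{KL}(\mathbb P^+,\mathbb P^-)=O(\beta^3)$. Pinsker's inequality then gives $x_i(U^+)-x_i(U^-)=O(\beta)$. Therefore $x_i(U^\pm)=x^*+O(\beta)$.

*An informed type gains by feigning ignorance.* For any menu, $\rho_i=W(x_i)-\Pi_i(\cdot,\theta_0)$. The informed type $i$ can copy the uninformed strategy, so $\rho_i(U^\pm)\le\rho_i(N^\pm)$. Together with (7), this gives
$$W(x^*)\le\min\{W(x_i^+),W(x_i^-)\}+O(\beta).$$
But $W(x^*)$ is the average of these two values. For small $\beta$, this contradicts the second part of (6). The cap $B$ was never used. ∎

### C.3 Proof of Proposition 2

By H1, there is an arm whose cost is not the same for all types; call it arm $1$. Let $\bar c=\max_jc_j(e_1)$. Let $M^{\rm pool}$ be the feasible menu that gives every type the contract $(e_1,\bar c)$. Consider the parameters $\theta=\Delta e_1$.

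For large $\Delta$, every optimal vertex has $\bar x=e_1$, so $M^{\rm pool}$ is optimal. At $\Delta=\bar c$ it earns zero, whereas offering $\min_jc_j(e_1)$ on arm $1$ earns a positive amount. Let $\Delta_0>\bar c$ be the smallest value above $\bar c$ at which $M^{\rm pool}$ is optimal. Take $R>\Delta_0$, $\theta_0=\Delta_0e_1$ and $v=-(e_2+\dots+e_K)$.

Then $\mathcal F^+=\{M^{\rm pool}\}$. A vertex that is optimal just below $\Delta_0$ belongs to $\mathcal F$ and has $\bar x\ne e_1$. So every menu of $\mathcal F^-$ has $\bar x\neq e_1$. Since $\Delta_0>\bar c$, the surplus $\langle\theta_0,x\rangle-c_j(x)$ of every type is uniquely maximized at $e_1$.

We now use the classical argument for no distortion at the top (see Guesnerie & Seade, 1982). Take $M$ in the relative interior of $\mathcal F$, and let $i$ maximize $\Pi_i(M,\theta_0)$. Suppose that $x_i\ne e_1$. Add a contract with allocation $e_1$ whose profit is slightly above $\Pi_i(M,\theta_0)$. Type $i$ strictly prefers it, and every type who switches to it becomes more profitable. This contradicts optimality. So $x_i=e_1$ in $M$, and hence throughout $\mathcal F$. In particular, type $i$ is blind.

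A menu of $\mathcal F^-$ has the same profit as $M^{\rm pool}$ and strictly less surplus, so its average rent is strictly smaller. If it had $\tau_i\ge\bar c$, every type could secure his pooling rent by taking contract $i$. Hence $\tau_i<\bar c$ throughout $\mathcal F^-$, and Lemma 7 applies. ∎

### C.4 The lower bound of Proposition 3

Take three equally likely types, $s^1=0$, $s^2=e_2$ and $s^3=e_3+\dots+e_K$. Let $r=\frac1{64}((K-2)/T)^{1/3}$ and $\varepsilon=32r\le\frac12$. Suppose that $\mathfrak R(T)\le rT$. Consider
$$\theta^0=(3/2,0,-\varepsilon,\dots,-\varepsilon),\qquad\theta^b=\theta^0+2\varepsilon e_b\quad(3\le b\le K).$$
Types $1$ and $3$ are informed. Type $2$ gives probability $1/2$ to $\theta^0$ and spreads the rest evenly over the $\theta^b$.

Fix one of these parameters and put $h=\max_{a\ge3}\theta_a\in\{-\varepsilon,\varepsilon\}$. Paying $1$ for arm $1$, or paying nothing, shows that $3V\ge\frac32+\max\{h,0\}$.

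Let $(x_j,\tau_j)$ be the generated contracts. Write $u=\min\{\tau_1,1\}$ and $\rho=\tau_2-c_2(x_2)$, and let $z$ be the mass of $x_2$ on the arms $3,\dots,K$. Type $1$ simply maximizes his transfer, so $\tau_1\ge\max\{\tau_2,\tau_3\}$. Type $3$ has a nonnegative rent, so $c_3(x_3)\le\min\{\tau_3,u\}$. Consequently,
$$\Pi_1\le\tfrac32-\tau_1,\qquad\Pi_2\le\tfrac12\tau_2-\tfrac32\rho-z,\qquad\Pi_3\le h+(\tfrac12-h)u.$$
Summing these bounds gives
$$3r\ge D+\tfrac32\rho+z,\qquad D:=\max\{h,0\}-h(1-u)+\tfrac12(\tau_1-u)+\tfrac12(\tau_1-\tau_2)\ge0.$$
Under $\theta^0$ we have $D\ge\varepsilon(1-\tau_2)$. Under each $\theta^b$ we have $D\ge\varepsilon\tau_2$.

The displayed inequality shows that $\rho\le2r$ under every parameter. Under the belief of type $2$, the mean of $\rho$ is nonnegative. Hence $\rho\ge-2r$ and $D+z\le6r$, both under $\theta^0$ and on average over $b$.

It follows that $c_2(x_2)=\tau_2-\rho$ is at least $1-6r/\varepsilon-2r$ under $\theta^0$. On average over $b$, it is at most $6r/\varepsilon+2r$. The difference is at least $1-\frac38-\frac1{16}=\frac9{16}$.

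However, $c_2(x_2)$ is the expected fraction of rounds spent off arm $2$, and type $2$ uses the same strategy under all these parameters. By the chain rule and the inequalities of Pinsker and Jensen, the difference is at most
$$\varepsilon\sqrt{\frac{6rT}{K-2}}=\frac{\sqrt6}{16}.$$
This is a contradiction. ∎

## D Proof of Proposition 1

**Upper bound.** Draw $T$ rewards for each arm in advance, and let $\bar X_a(k)$ be the mean of the first $k$ rewards of arm $a$. Set $I_a(0)=1$. For $j\ge1$, let $I_a(j)$ be $\min_{k\le j}\{\bar X_a(k)+2\sqrt{\log T/k}\}$, clipped to $[0,1]$.

The principal draws $\alpha$ once, with density $1/(1-\alpha)$ on $[0,\bar\alpha]$, where $\bar\alpha=1-1/e$. On each arm $a$ that has been pulled $j$ times, she offers $\alpha I_a(j)$.

The gains $s_a+\alpha I_a(j)$ are nonincreasing in $j$, so greedy play collects the $T$ largest of them. For every realization of the rewards, it attains
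$$G(\alpha)=\max_{N_1+\dots+N_K=T}\ \sum_a\sum_{j<N_a}\big(s_a+\alpha I_a(j)\big).$$
Every best response therefore attains $G(\alpha)$ almost surely under the agent's belief. By absolute continuity, it also does so under $\theta$. The sum $Y$ of the collected indices is then a subgradient of the convex function $G$ at $\alpha$.

With probability at least $1-2K/T$, we have $|\bar X_a(k)-\theta_a|\le2\sqrt{\log T/k}$ for all $a$ and $k$. On this event, $I_a(j)\ge\theta_a$ and $\sum_t\theta_{A_t}\ge Y-O(\sqrt{KT\log T})$. The principal pays $\alpha Y$, and averaging over $\alpha$ gives
$$\mathbb E_\alpha[(1-\alpha)Y]=G(\bar\alpha)-G(0)\ge T\max_a(s_a+\bar\alpha\theta_a)-T\max_as_a\ge T\mu^\star-T/e.$$
The complementary event costs $O(K)$, which is absorbed in the error term.

**Lower bound.** Take $\theta=e_1$ and $s=(w,1,\dots,1)$ with $w\in[0,1]$, so that $\mu^\star=w$. The optimal average utility $U(w)$ of an informed agent is convex in $w$ and at least $1$. The expected frequency $\chi(w)$ of arm $1$ is a subgradient of $U$. So the principal's average profit is
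$$1+w\chi(w)-U(w)\le w\chi(w)-\int_0^w\chi(y)\,dy.$$
Draw $w\in[1/e,1]$ with $\mathbb P(w\ge y)=1/(ey)$ on that interval. Then $\mathbb Ew=2/e$, while the right-hand side has expectation at most $\chi(1)/e\le1/e$. For some $w$, the profit is therefore at most $\mu^\star-1/e$ per round. ∎
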